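# MERIT: On Designing Online Pricing Mechanisms with Near-Optimal Additive Loss for Multi-Data Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**—A data vendor sells queries over $l$ commodities to single-minded consumers whose valuations are at most a known $\delta$, and learns only what was sold. The ARETE mechanism of Zheng *et al.* needs an optimal revenue of order $l\delta\log\log\delta$ for its guarantee, and its ratio deteriorates with the query size. We propose a mechanism, MERIT, that earns a $(1-\epsilon)$ fraction of the profit of the best fixed basic prices in $[0,\delta]$, less an additive loss $O(l\delta\epsilon^{-2}\log(2/\epsilon))$. The guarantee holds for all query sizes, with known discounts and known per-sale costs, and against adaptive adversaries. For small $\epsilon$, we prove that this loss is optimal up to a constant factor whenever $l\ge\ln(1/\epsilon)$, even if every query is a pair. It remains optimal against oblivious adversaries when $l\ge\epsilon^{-3}\ln(1/\epsilon)$, and it is within a factor $O(\log(1/\epsilon))$ of optimal for every $l$. The computation required by MERIT is exponential in $l$.

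**Index Terms**—Data Marketplace, Online Pricing, Profit Maximization, Lower Bounds.

## 1 Introduction

In a query-based data market, each consumer buys only the commodities she needs, at the accuracy she needs. The vendor must therefore learn many prices at once from purchase decisions. Zheng *et al.* [17] formulated this problem for crowd-sensed data and proposed ARETE. For one commodity and valuations in $[1,\delta]$, their pricing mechanism is $(1+\epsilon)$-competitive once the optimal revenue exceeds $\theta\delta\log\log\delta$, where $\theta$ depends on $\epsilon$ [17, Theorem 2]. They gave an $\Omega(\delta)$ lower bound and left the gap open.

For queries on up to $\kappa$ of the $l$ commodities, their threshold is multiplied by $l$ [17, Theorem 6]. The ratio there is stated as $1+\epsilon$, but the bound derived in the proof loses a further factor $e\kappa$. Some such loss is inherent in that mechanism: for $\kappa=2$, it turns away a consumer who asks for a pair with probability $1/2$.

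Three challenges stand in the way of a sharp guarantee for the whole market. The first is the range of prices. Exponential weights over a geometric grid pay about $\delta$ for each bit needed to name a price vector, even if the bit concerns a cheap commodity. This is the origin of the factor $\log\log\delta$. Cheap and expensive commodities cannot be learned separately, because one query may contain both.

The second challenge is that revenue is a poor proxy for profit. If margins are thin, then lowering a price by a factor $1+\epsilon$ can erase the whole profit.

The third challenge is the lower bound. Combining independent hard instances for single commodities gives $\Omega(l\delta/\epsilon^2)$. To go further, we must show that interaction between commodities makes learning harder.

Our contributions are the following.

- We design MERIT, whose expected profit is at least $(1-\epsilon)$ times the optimum over basic prices in $[0,\delta]$, less $O(l\delta\epsilon^{-2}\log(2/\epsilon))$ (Theorem 1). For fixed $\epsilon$ the loss is $O(l\delta)$, so the factor $e\kappa$ and the factor $\log\log\delta$ both disappear. The result covers single-data, multi-data and range queries together, with acquisition costs paid per sale.
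- We show that MERIT posts arbitrage-free prices whenever the underlying discounts and costs are arbitrage-free (Theorem 2).
- For small $\epsilon$, we prove matching lower bounds, including the logarithm, using only pairs. They hold for $l\ge\ln(1/\epsilon)$ against adaptive adversaries (Theorem 4), and for $l\ge\epsilon^{-3}\ln(1/\epsilon)$ against oblivious ones (Theorem 5).

Section 2 gives the model. Section 3 presents and analyzes MERIT, and Section 4 proves the lower bounds. Section 5 discusses related work, and Section 6 concludes.

## 2 Preliminaries

### 2.1 System Model

**Data Queries:** The basic commodities are $1,\dots,l$. Each query $q$ has a known *footprint* $x(q)\in[0,1]^l$, and basic prices $p_1,\dots,p_l$ charge it $\sum_y p_yx_y(q)$. In [17], a single-data or multi-data query on a set $Y$ with discount $d$ has footprint $d\mathbf 1_Y$. A range query has footprint $d\mathbf 1_Y/(2|Y|)$. We allow arbitrary footprints.

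**Data Costs:** Fix any versioning rule, greedy or optimal, and let $\mathcal A(q)$ be the set of providers it selects for $q$. We assume that each of them receives the basic reward $\bar\phi$ when $q$ is sold. Providers also receive a share $\tau<1$ of the revenue. A sale at charge $c$ then yields $(1-\tau)(c-a(q))$, where $a(q)=\bar\phi|\mathcal A(q)|/(1-\tau)$. We drop the common factor $1-\tau$ and allow any known cost function $a\ge0$. The case $a\equiv0$ is revenue maximization.

**Data Consumers:** In round $i=1,\dots,n$, the vendor posts a *tariff* $c_i$, which assigns a charge to every query. Consumer $i$ wants one query $q_i$, has a valuation $v_i\in[0,\delta]$, and buys if $c_i(q_i)\le v_i$. The vendor knows $\delta$ but not $n$. She never observes $v_i$, and observes $q_i$ only if it is sold.

An *oblivious* adversary fixes all consumers in advance. An *adaptive* adversary may choose $(q_i,v_i)$ after seeing rounds $1,\dots,i-1$.

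### 2.2 Problem Formulation

For $p=(p_0,p_1,\dots,p_l)\in[0,\delta]^{l+1}$, define the *markup*
$$m_q(p)=p_0+\Big(\sum_{y=1}^l p_yx_y(q)-a(q)\Big)^+ .$$
The tariff $a(q)+m_q(p)$ applies the basic prices, never sells below cost, and adds an access fee $p_0$. Write $m_i=m_{q_i}$, and let $r_i(s)=s\,\mathbf 1[a(q_i)+s\le v_i]$ be the profit of markup $s$ in round $i$. Our benchmark is
$$\Psi^*=\sup_{p}\sum_{i=1}^n r_i(m_i(p)).$$
Taking $p_0=0$ shows that $\Psi^*$ is at least the profit of any fixed basic prices in $[0,\delta]$. Taking $p=(s,0,\dots,0)$ gives
$$\sum_{i=1}^n r_i(s)\le\Psi^*\qquad\text{for all }s\in[0,\delta].\tag{1}$$
Let $\Psi$ denote the profit of the online mechanism.

**Definition 1 (Additive Loss).** *For a given $\epsilon$, a mechanism has additive loss $A$ against a class of adversaries if $\mathbf E\Psi\ge(1-\epsilon)\mathbf E\Psi^*-A$ for every $n$ and every adversary in the class.*

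**Definition 2 (Arbitrage-Freeness [12]).** *A nonnegative function $c$ on queries is arbitrage-free if $c(q)\le\sum_k c(q_k)$ whenever $q$ can be answered from a nonempty family $\{q_k\}$.*

All proofs rescale money so that $\delta=1$.

## 3 Online Data Pricing

### 3.1 Design Rationale

MERIT divides markups into geometric bands. Each band scores price vectors on its own grid and has its own learning rate. Smaller markups need finer grids, but they permit geometrically larger learning rates, so the costs of the bands form a convergent series.

All bands must agree on one distribution over price vectors. We obtain it by maximizing the sum of their entropy-regularized scores, where each band sees the distribution through random rounding to its grid. The rounding variance of a query is controlled by its price, whatever the number of commodities in it. This removes the dependence on $\kappa$.

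### 3.2 Smoothing and Rounding

Fix $\epsilon\in(0,1]$ and let $\eta=\epsilon/4$. For $j\ge1$, define
$$I_j=(4^{-j},4^{1-j}],\qquad \lambda_j=\eta^22^{j-3},\qquad N_j=\lceil144\eta^{-6}\rceil\,256^j,$$
and let $G_j=\{0,1/N_j,\dots,1\}^{l+1}$. Since $\eta\le1/4$, we have $N_j+1\le\eta^{-(4j+10)}$. Hence
$$B:=\sum_{j\ge1}\frac{\ln|G_j|}{\lambda_j}\le144\,(l+1)\,\eta^{-2}\ln\frac1\eta.\tag{2}$$

Let $R_jp\in G_j$ be obtained by rounding each coordinate of $p$ independently to an adjacent grid value, preserving its mean. For a distribution $\mu$, let $\mu^{(j)}$ be the law of $R_jp$ when $p\sim\mu$. The grids are nested, so rounding to a finer grid keeps each coordinate in its coarse cell and preserves its mean. Therefore
$$(\mu^{(J)})^{(j)}=\mu^{(j)}\qquad\text{for }j\le J.\tag{3}$$

Let $U$ have the triangular density $\omega(u)=\eta^{-2}(\eta-|u-1+\eta|)^+$. It lies in $[1-2\eta,1]$ and has mean $1-\eta$. For $m>0$, the variable $Um$ has density $g(s|m)=\omega(s/m)/m$. Put $g(s|0)=0$.

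For $s>0$, the value $g(s|m)$ vanishes unless $s\le m\le2s$. Since $\omega\le1/\eta$ and $\omega$ is $\eta^{-2}$-Lipschitz,
$$g(s|m)\le\frac1{\eta s},\qquad |g(s|m)-g(s|m')|\le\frac{2|m-m'|}{\eta^2s^2}.\tag{4}$$

### 3.3 Online Pricing

Round $i$ uses the first $J_i=1+\lceil\log_2 i\rceil$ bands. Band $j$ keeps a score $W_j(z)$ for each $z\in G_j$, initially zero. We write $H$ for Shannon entropy.

**Algorithm 1: MERIT, round $i$**

1. Let $\mu_i$ be the distribution on $G_{J_i}$ that maximizes
$$F_i(\mu)=\sum_{j\le J_i}\Big(\mathbf E_{z\sim\mu^{(j)}}W_j(z)+\frac{H(\mu^{(j)})}{\lambda_j}\Big).$$
2. With probability $1-\eta$, draw $p\sim\mu_i$ and $U$ independently, and post $c_i(q)=a(q)+Um_q(p)$. Otherwise, draw $Z$ uniformly from $[0,1]$ and post $c_i(q)=a(q)+Z^2$.
3. If a sale occurs at a markup $s\in I_j$ with $j\le J_i$, compute
$$f_i(s)=(1-\eta)\,\mathbf E_{p\sim\mu_i}\,g(s|m_i(p))+\frac{\eta}{2\sqrt s}.$$
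Then, for each $z\in G_j$, set
$$h_{ij}(z)=\frac{s\,g(s|m_i(z))}{f_i(s)},\qquad W_j(z)\leftarrow W_j(z)-\frac{\ln(1-\lambda_jh_{ij}(z))}{\lambda_j}.$$

We put $h_{ij}=0$ for every band that is not updated. Given the past and consumer $i$, the function $f_i$ is the density on $(0,1]$ of the markup she faces. By (4), an updated band has $h_{ij}\le2\sqrt s/\eta^2\le2^{2-j}/\eta^2$. Thus $0\le\lambda_jh_{ij}\le1/2$, and the update is well defined.

Step 1 is a strictly concave program with $(2i/\epsilon)^{O(l)}$ variables, which we assume is solved exactly.

### 3.4 Analysis

We first show that rounding barely changes the density of the markup, for queries of any size.

**Lemma 1.** *If $a(q)\le1$, $s\in I_j$ and $p\in[0,1]^{l+1}$, then*
$$\big|\mathbf E\,g(s|m_q(R_jp))-g(s|m_q(p))\big|\le\eta/2 .$$

*Proof.* Let $\beta=1/N_j$ and $\sigma=\sum_{y\ge1}p_yx_y(q)$, and let $\sigma'$ be the same sum for $R_jp$. Coordinate $y$ of $R_jp$ has variance at most $\beta p_y$. Since $x_y^2\le x_y$, we get $\mathbf E\sigma'=\sigma$ and $\operatorname{Var}\sigma'\le\beta\sigma$.

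- Suppose $\sigma\le4$. Then $\mathbf E|m_q(R_jp)-m_q(p)|\le\beta+2\sqrt\beta\le3\sqrt\beta$. By (4), the error is at most $6\sqrt\beta/(\eta^2s^2)$.
- Suppose $\sigma>4$. Then $m_q(p)>3$, so $g(s|m_q(p))=0$. The rounded term vanishes unless $\sigma'\le3$. By Chebyshev's inequality, this has probability at most $\beta\sigma/(\sigma-3)^2\le4\beta$. The error is at most $4\beta/(\eta s)\le6\sqrt\beta/(\eta^2s^2)$.

Finally, $s^{-2}\le16^j$ and $\sqrt\beta\le\eta^316^{-j}/12$. □

The next lemma charges each band only at its own learning rate.

**Lemma 2.** *On every run and for every $p\in[0,1]^{l+1}$, the final scores satisfy*
$$\sum_j\mathbf E_{R_j}W_j(R_jp)\le B+\sum_{i,j}\mathbf E_{z\sim\mu_i^{(j)}}\big[h_{ij}(z)+2\lambda_jh_{ij}(z)^2\big].$$

*Proof.* On distributions over $G_{J_i}$, the function $F_i$ is $H(\mu)/\lambda_{J_i}$ plus a bounded concave function. Entropy has infinite inward slope at the boundary of the simplex. So $\mu_i$ has full support, as does each $\mu_i^{(j)}$ with $j\le J_i$, and the derivative of $F_i$ along the simplex vanishes at $\mu_i$. Expanding each entropy around $\mu_i^{(j)}$ gives
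$$F_i(\mu)=F_i(\mu_i)-\sum_{j\le J_i}\frac{\mathrm{KL}(\mu^{(j)}\|\mu_i^{(j)})}{\lambda_j}.\tag{5}$$
By (3), this identity extends to every finitely supported $\mu$ on $[0,1]^{l+1}$.

Suppose round $i$ adds the function $\Delta$ to $W_j$. We use (5) and the Gibbs inequality $\mathbf E_\nu X-\mathrm{KL}(\nu\|\nu_0)\le\ln\mathbf E_{\nu_0}e^X$. For every $\mu$, they give
$$F_i(\mu)+\mathbf E_{\mu^{(j)}}\Delta-F_i(\mu_i)\le\frac1{\lambda_j}\ln\mathbf E_{\mu_i^{(j)}}\frac1{1-\lambda_jh_{ij}}\le\mathbf E_{\mu_i^{(j)}}\big[h_{ij}+2\lambda_jh_{ij}^2\big].$$
The last step uses $1/(1-u)\le1+u+2u^2$ on $[0,1/2]$.

This bounds the growth of the maximum of the objective due to an update. When band $j$ first enters the objective, its scores are zero, so it adds at most $\ln|G_j|/\lambda_j$. Hence $\max F_{n+1}$ is at most the right side of the lemma. Evaluating $F_{n+1}$ at the point mass on $p$ and dropping the nonnegative entropies gives the left side. □

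**Theorem 1.** *For every $\epsilon\in(0,1]$, all footprints in $[0,1]^l$, all per-sale costs and every adaptive adversary, MERIT satisfies*
$$\mathbf E\Psi\ge(1-\epsilon)\,\mathbf E\Psi^*-10^4\,\frac{l\delta}{\epsilon^2}\ln\frac4\epsilon .$$

*Proof.* Rounds with $a(q_i)>1$ have $r_i\equiv0$ and contribute nothing below. Let $\mathbf E_i$ denote expectation given the past and $(q_i,v_i)$. Put $\bar h_{ij}(z)=\mathbf E_ih_{ij}(z)$. For $j\le J_i$,
$$\bar h_{ij}(z)=\int_{I_j}g(s|m_i(z))\,r_i(s)\,ds .$$

*The right side of Lemma 2.* By Lemma 1, for $s\in I_j$,
$$\mathbf E_{z\sim\mu_i^{(j)}}\,g(s|m_i(z))\le\mathbf E_{p\sim\mu_i}\,g(s|m_i(p))+\frac\eta2\le\frac{f_i(s)}{1-\eta}.\tag{6}$$
The conditional expected profit in round $i$ is $\int_0^1f_ir_i$. So the terms linear in $h_{ij}$ have total expectation at most $\mathbf E\Psi/(1-\eta)$.

For the quadratic terms, (4) gives $g(s|m)r_i(s)\le1/\eta$. Together with (6), this yields
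$$\mathbf E_i\,\mathbf E_{z\sim\mu_i^{(j)}}h_{ij}(z)^2\le\int_{I_j}\frac{\mathbf E_z\,g(s|m_i(z))^2\,r_i(s)^2}{f_i(s)}\,ds\le\frac1{\eta(1-\eta)}\int_{I_j}r_i(s)\,ds .$$
By (1), the last expression sums over $i$ to at most $4^{1-j}\Psi^*/\eta$. Multiplying by $2\lambda_j$ gives $\eta2^{-j}\Psi^*$. The right side of Lemma 2 therefore has expectation at most
$$B+\frac{\mathbf E\Psi}{1-\eta}+\eta\,\mathbf E\Psi^*.\tag{7}$$

*The left side of Lemma 2.* Fix $p$. A consumer who accepts the markup $m_i(p)$ also accepts $Um_i(p)$. Thus
$$\int_0^1g(s|m_i(p))\,r_i(s)\,ds\ge(1-\eta)\,r_i(m_i(p)).$$
The markups $s\le4^{-J_i}$ contribute at most $4^{-J_i}$ to this integral, and $\sum_i4^{-J_i}<1$. Lemma 1 and (1) now give, on every run,
$$\sum_{i,j}\mathbf E_{R_j}\bar h_{ij}(R_jp)\ge(1-\eta)\sum_ir_i(m_i(p))-\frac\eta2\Psi^*-1.\tag{8}$$

It remains to compare the left side of (8) with the scores, for all $p$ at once. For each $z\in G_j$,
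$$\exp\Big(\lambda_j\Big(\sum_i\bar h_{ij}(z)-W_j(z)\Big)\Big)=\prod_ie^{\lambda_j\bar h_{ij}(z)}\big(1-\lambda_jh_{ij}(z)\big).$$
Each factor has conditional mean at most $1$, because $e^u(1-u)\le1$. Let $D_j=\max_z\big(\sum_i\bar h_{ij}(z)-W_j(z)\big)$. Then $\mathbf Ee^{\lambda_jD_j}\le|G_j|$, and Jensen's inequality gives $\sum_j\mathbf ED_j\le B$.

By (8), the supremum over $p$ of the left side of Lemma 2 thus has expectation at least $(1-3\eta/2)\mathbf E\Psi^*-1-B$. Comparing with (7),
$$\mathbf E\Psi\ge(1-\eta)\Big(1-\frac{5\eta}2\Big)\mathbf E\Psi^*-2B-1\ge(1-\epsilon)\mathbf E\Psi^*-2B-1 .$$
The theorem follows from (2) and $l+1\le2l$. □

Running MERIT with $\epsilon/4$ in place of $\epsilon$ gives the form of guarantee used in [17].

**Corollary 1.** *There is an absolute constant $\theta$ such that, for every $\epsilon\in(0,1]$, MERIT can be tuned to satisfy $\mathbf E\Psi\ge\Psi^*/(1+\epsilon)$ on every fixed sequence with $\Psi^*\ge\theta\,l\delta\,\epsilon^{-3}\ln(2/\epsilon)$.*

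**Theorem 2.** *If $a(\cdot)$ and every $x_y(\cdot)$ are arbitrage-free, then so is each tariff posted by MERIT.*

*Proof.* Arbitrage-free functions include the nonnegative constants. They are closed under nonnegative linear combinations and under maxima. Each posted tariff is either $a+Z^2$ or
$$(1-U)\,a+U\max\Big\{a,\sum_yp_yx_y\Big\}+Up_0 .\qquad\square$$

For example, the hypothesis holds for undiscounted, costless bundles, where a bundle is answered exactly by the families that cover it.

## 4 Lower Bounds

The instances in this section have no discounts and no costs, and their valuations lie in $[\delta/2,\delta]$. The bounds hold even if the mechanism sees all queries in advance and the benchmark has no access fee. Throughout, $\epsilon\le2^{-16}$.

### 4.1 Hard Distributions

Following Kleinberg and Leighton [11], we hide a small bump in a flat revenue curve. Our bump is periodic, so that it depends only on a residue. Let
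$$K=\Big\lfloor\frac1{64\epsilon}\Big\rfloor,\qquad b=\frac1{16K},\qquad u_k=\frac34+\frac k{8K},\qquad\theta_k=\frac1{2u_k}\qquad(0\le k<2K).$$
Then $K\ge1024$, $b\ge4\epsilon$, $\theta_k\in[1/2,2/3]$ and $\theta_{k-1}-\theta_k\ge b$. We can therefore define distributions $\mathcal D_\varnothing$ and $\mathcal D_w$, for $w\in\mathbb Z_K$, on $\{1/2,u_0,\dots,u_{2K-1}\}$ by
$$\mathcal D_\varnothing(v\ge u_k)=\theta_k,\qquad\mathcal D_w(v\ge u_k)=\theta_k+b\,\mathbf 1[k\equiv w\bmod K].$$

We may assume that the mechanism quotes only prices $u_k$. A quote in $(1/2,u_{2K-1}]$ can be raised to the next $u_k$ without changing the answer. Any other quote has a known answer and earns at most $1/2$, so it can be replaced by $u_0$.

Give each commodity $y$ an independent uniform hidden label $z_y\in\{0,\dots,K-1\}$. A consumer asking for $Y$ is *planted* if her valuation is a fresh draw from $\mathcal D_w$ with $w\equiv\sum_{y\in Y}z_y$. All other valuations are fresh draws from $\mathcal D_\varnothing$. A *hit* is a round in which a planted consumer is quoted $u_k$ with $k\equiv w$.

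**Lemma 3.** *Suppose that all $n$ queries are singletons, or that all are pairs. If $\frac34\mathbf E[\#\text{planted}]-\mathbf E[\#\text{hits}]\ge n/2$, then $(1-\epsilon)\mathbf E\Psi^*-\mathbf E\Psi\ge\epsilon n$.*

*Proof.* The mechanism earns at most $n/2+b\,\mathbf E[\#\text{hits}]$ in expectation. Take $p_y=u_{z_y}$ for singletons, and $p_y=3/8+z_y/(8K)$ for pairs. These prices hit every planted consumer. Their expected revenue is at least $n/2+\frac34b\,\mathbf E[\#\text{planted}]$ and at most $n$. The difference in the lemma is thus at least $bn/2-\epsilon n\ge\epsilon n$. □

Each construction below splits the commodities into disjoint blocks, which are served one after another. To analyze a block, we condition on the mechanism's coins and on all earlier blocks. The labels in the block remain uniform, and each quote becomes a function of the earlier answers in the block.

We start with the standard argument of [2], [11], included for completeness.

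**Theorem 3.** *For every $l\ge1$, every mechanism has additive loss $\Omega(l\delta/\epsilon^2)$ against oblivious adversaries.*

*Proof.* Each commodity forms a block with $K^3$ planted consumers. Let $P_w$ and $P_\varnothing$ be the laws of the answers under $\mathcal D_w$ and $\mathcal D_\varnothing$. Let $T_w$ count the quotes with $k\equiv w$, so that $\sum_wT_w=K^3$. All acceptance probabilities lie in $[1/2,3/4]$, so the chain rule gives $\mathrm{KL}(P_\varnothing\|P_w)\le\frac{16}3b^2\,\mathbf E_\varnothing T_w$. By Pinsker's and Jensen's inequalities, the expected fraction of hits is at most $1/K+\sqrt{8b^2K^2/3}<1/4$. Apply Lemma 3 with $n=lK^3$. □

### 4.2 Pair Queries with an Adaptive Adversary

We show that about $\log K$ commodities can hide a separate learning problem on each of their pairs.

**Theorem 4.** *For $l\ge2$, every mechanism has additive loss $\Omega\big(l\delta\epsilon^{-2}\min\{l,\ln(1/\epsilon)\}\big)$ against adaptive adversaries, even if all queries are pairs.*

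*Proof.* Use $\lfloor l/L\rfloor$ blocks of size $L=\min\{l,\lfloor\log_4K\rfloor\}$. In a block, each of the $M=\binom L2$ pairs is requested $n_0=\lfloor K^3/8\rfloor$ times, in a fixed order. The consumers of a pair are planted until that pair has received $32K^2$ hits, and are not planted afterwards.

Let $P_z$ be the law of the answers $o_t\in\{0,1\}$ given the labels $z$, and let $Q$ be the average of the $P_z$. Let $P_\varnothing$ be the law when nobody is planted. Write $u_{k_t}$ for the quote in round $t$. Let $\chi_t(z)$ indicate that round $t$ is a hit under $z$; it is determined by $z$ and the earlier answers. Then
$$\Lambda_z:=\frac{dP_z}{dP_\varnothing}=\prod_t\big(1+b\chi_t(z)\xi_t\big),\qquad\xi_t=\frac{o_t-\theta_{k_t}}{\theta_{k_t}(1-\theta_{k_t})}.$$
Under $P_\varnothing$, the variable $\xi_t$ has conditional mean $0$ and conditional variance at most $9/2$. Hence
$$\mathbf E_\varnothing\frac{\Lambda_z\Lambda_{z'}}{\prod_t\big(1+\frac92b^2\chi_t(z)\chi_t(z')\big)}\le1 .$$

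Call a pair *common* if its label sums under $z$ and $z'$ agree modulo $K$, and let $X$ count the common pairs. At most $32K^2X$ rounds are hits under both $z$ and $z'$. Since $\frac92b^2\cdot32K^2=\frac9{16}<\ln2$, we get $\mathbf E_\varnothing\Lambda_z\Lambda_{z'}\le2^X$.

Now let $z$ and $z'$ be independent and uniform. A fixed forest with $r$ edges consists of common pairs with probability $K^{-r}$. If the largest forest of common pairs has $r$ edges, then $X\le rL/2$, and $X=1$ when $r=1$. Using $2M\le2^L$ and $4^L\le K$,
$$\mathbf E_\varnothing\Big(\frac{dQ}{dP_\varnothing}\Big)^2\le\mathbf E\,2^X\le1+\frac{2M}K+\sum_{r\ge2}\Big(\frac{M2^{L/2}}K\Big)^r\le1+\frac{3M}K .$$
By Jensen's inequality, $\mathrm{KL}(Q\|P_\varnothing)\le3M/K$.

Let $\pi_t$ be the probability of a hit in round $t$, given the earlier answers. Under $Q$, the conditional acceptance probability is $\theta_{k_t}+b\pi_t$. The chain rule and Pinsker's inequality give $2b^2\sum_t\mathbf E\pi_t^2\le3M/K$. By Cauchy–Schwarz,
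$$\mathbf E[\#\text{hits}]=\sum_t\mathbf E\pi_t\le\sqrt{Mn_0\cdot384KM}\le7MK^2\le Mn_0/16 .$$

In expectation, at most $7M/32$ pairs reach $32K^2$ hits, so at least $3/4$ of the consumers are planted. Since $\frac34\cdot\frac34-\frac1{16}=\frac12$, Lemma 3 applies with $n=\lfloor l/L\rfloor Mn_0=\Omega(lLK^3)$. □

### 4.3 Pair Queries with an Oblivious Adversary

An oblivious adversary cannot withdraw a bump once the mechanism finds it. We instead pair each commodity with ever new partners whose labels are unknown. The mechanism then cannot concentrate its tests on promising labels. The following lemma controls how fast a posterior can sharpen.

**Lemma 4.** *Let $Z\sim\nu$ on $\mathbb Z_K$. Let a bit $o$ satisfy $\Pr(o=1\mid Z=x)=\theta+d(x)$, where $\theta\in[1/2,2/3]$ and $0\le d(x)\le b$. Put $\bar d=\sum_x\nu(x)d(x)$. For every $r\ge1$, the posterior $\nu'$ given $o$ satisfies*
$$\mathbf E\,\nu'(x)^r\le\nu(x)^r\exp\big(4r^2(d(x)-\bar d)^2\big).$$

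*Proof.* Let $\bar\theta=\theta+\bar d\in[1/2,3/4]$ and $\xi=(o-\bar\theta)/(\bar\theta(1-\bar\theta))$. Bayes' rule gives $\nu'(x)=\nu(x)(1+(d(x)-\bar d)\xi)$. The variable $\xi$ has mean zero and lies in an interval of length at most $16/3$. Apply $1+u\le e^u$ and Hoeffding's lemma. □

**Theorem 5.** *If $l\ge\epsilon^{-3}\ln(1/\epsilon)$, every mechanism has additive loss $\Omega(l\delta\epsilon^{-2}\ln(1/\epsilon))$ against oblivious adversaries, even if all queries are pairs.*

*Proof.* Let $L=\lfloor K^3\ln K/288\rfloor\le l/2$. A block has $L$ row commodities, with labels $z_1,\dots,z_L$, and $L$ column commodities, with labels $w_1,\dots,w_L$. Each row–column pair is requested once, column by column. Every consumer is planted.

Let $\mathcal F_t$ be generated by $w_1,\dots,w_t$ and the answers in the first $t$ columns. Given the column labels, the likelihood of these answers is a product of factors, each involving one row label. So, given $\mathcal F_t$, the row labels are independent. Denote their laws by $\nu_{y,t}$. The law $\nu_{y,t}$ is the Bayes update of $\nu_{y,t-1}$ by the single answer for the pair $(y,t)$. Call time $t$ *flat* if $\nu_{y,t}(x)\le K^{-3/4}$ for all $y$ and $x$. Time $0$ is flat.

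In the first two steps, we condition on $\mathcal F_{t-1}$ and assume that time $t-1$ is flat. Note that $z_y$ still has law $\nu_{y,t-1}$ given $w_t$ and the first $y-1$ answers of column $t$.

*Step 1: the column label stays hidden.* Let $\pi_y$ be the posterior of $w_t$ after $y$ answers of column $t$. The prior $\pi_0$ is uniform. If row $y$ is quoted $u_k$, its answer satisfies Lemma 4 for $w_t$, with
$$d(w)=b\,\nu_{y,t-1}(k-w)\le bK^{-3/4}.$$
Take $r=\ln K$. Then $4r^2b^2K^{-3/2}L\le(\ln K)^3/(64\sqrt K)\le1$. Iterating Lemma 4 gives $\mathbf E\sum_w\pi_y(w)^r\le eK^{1-r}$. By Jensen's inequality,
$$\mathbf E\max_w\pi_y(w)\le(eK^{1-r})^{1/r}\le8/K.$$

Let $X_y\equiv k-w_t$ be the value of $z_y$ that this quote tests. Since $k$ is determined by earlier answers,
$$\Pr(X_y=x)=\mathbf E\,\pi_{y-1}(k-x)\le8/K\quad\text{for every }x.\tag{9}$$
In particular, the round is a hit with probability $\mathbf E\,\nu_{y,t-1}(X_y)\le8/K$.

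*Step 2: the row posteriors move slowly.* Condition also on $w_t$ and the first $y-1$ answers of the column. Apply Lemma 4 to $z_y$, with $d(x)=b\,\mathbf 1[x=X_y]$ and $r=24$. Here $4r^2b^2=9/K^2$. Using $e^u\le1+2u$ on $[0,1]$, the factor in Lemma 4 is at most
$$1+\frac{18}{K^2}\big(\mathbf 1[x=X_y]+\nu_{y,t-1}(X_y)\big).$$
By (9), its expectation is at most $1+288/K^3$. Thus $V_t=\sum_{y,x}\nu_{y,t}(x)^{24}$ satisfies
$$\mathbf E[V_t\mid\mathcal F_{t-1}]\le(1+288/K^3)\,V_{t-1}$$
whenever time $t-1$ is flat.

*Step 3: flatness persists.* Stop at the first time that is not flat, or at time $L$. Since $V_0=LK^{-23}$, the stopped value has expectation at most $LK^{-23}e^{288L/K^3}\le LK^{-22}$. At a time that is not flat, $V_t>K^{-18}$. By Markov's inequality, such a time occurs with probability at most $LK^{-4}\le1/288$.

The expected fraction of hits is therefore at most $8/K+1/288<1/4$. Lemma 3 applies with $n=\lfloor l/(2L)\rfloor L^2=\Omega(lK^3\ln K)$. The whole sequence is drawn independently of the mechanism, so some fixed sequence attains the bound. □

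Every sequence in this construction has $\Psi^*\ge n\delta/2$, as basic prices $\delta/4$ are always accepted. Hence the threshold in Corollary 1 is also optimal up to a constant factor, for the same range of $l$ and $\epsilon$.

## 5 Related Work

**Online Pricing:** For one item, Blum *et al.* [6] obtained additive loss $O(\epsilon^{-2}\delta\log\delta\log\log\delta)$. Blum and Hartline [5] obtained $O(\epsilon^{-3}\delta\log\log\delta)$ by exploring high prices more often, an idea we also use. Bubeck *et al.* [7] used scale-dependent learning rates to replace $\delta$ by the best price, up to logarithmic factors. Theorem 1 does not adapt to the best price in that sense.

**Pricing Many Items:** The random partition used in [17] goes back to the $O(\kappa)$-approximation of Balcan and Blum [3]. Unlike MERIT, that approach runs in polynomial time. The offline problem is APX-hard [10].

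Exp4 [2] on a geometric grid of price vectors reaches ratio $1+\epsilon$ for revenue, but its usual analysis retains the factor $\log\log\delta$. The closest work is that of Xu and Wang [16]. They use Exp4 to obtain regret $O(l^{1/3}n^{2/3}\log(l\cdot n))$ against linear policies with bounded Euclidean norms, and give a lower bound that matches up to logarithmic factors. Their loss grows with the number of consumers even when the optimum is small. Ours does not, and our lower bounds determine the logarithmic factor in the stated ranges.

**Bandit Techniques:** Hierarchical weighting with several learning rates appears in algorithmic chaining [8] and nested bandits [14]. MERIT replaces their fixed hierarchies by randomized rounding [15]. Smoothing of continuous actions is studied in [13], and the logarithmic score update is due to Audibert and Bubeck [1].

Chase *et al.* [9] proved the tight logarithmic factor for bandits with expert advice, using an adaptive adversary who designs the advice. In our problem the advice is constrained to be a sum of basic prices. The second-moment calculation in Theorem 4 is in the spirit of those used for community detection [4].

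## 6 Conclusion

We have shown that a vendor facing single-minded consumers can earn a $(1-\epsilon)$ fraction of the optimal fixed-price profit with additive loss $O(l\delta\epsilon^{-2}\log(2/\epsilon))$, for queries of any size. For small $\epsilon$, pair queries already force this loss when $l\ge\ln(1/\epsilon)$ against adaptive adversaries, and when $l\ge\epsilon^{-3}\ln(1/\epsilon)$ against oblivious ones. For smaller $l$, our bounds leave a gap of at most a factor $O(\log(1/\epsilon))$.

## References

[1] J.-Y. Audibert and S. Bubeck. Regret bounds and minimax policies under partial monitoring. *Journal of Machine Learning Research*, 11, 2010.

[2] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1), 2002.

[3] M.-F. Balcan and A. Blum. Approximation algorithms and online mechanisms for item pricing. *Theory of Computing*, 3:179–195, 2007.

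[4] J. Banks, C. Moore, J. Neeman, and P. Netrapalli. Information-theoretic thresholds for community detection in sparse networks. In *COLT*, 2016.

[5] A. Blum and J. D. Hartline. Near-optimal online auctions. In *SODA*, 2005.

[6] A. Blum, V. Kumar, A. Rudra, and F. Wu. Online learning in online auctions. *Theoretical Computer Science*, 324, 2004.

[7] S. Bubeck, N. R. Devanur, Z. Huang, and R. Niazadeh. Multi-scale online learning and its applications to online auctions. arXiv:1705.09700.

[8] N. Cesa-Bianchi, P. Gaillard, C. Gentile, and S. Gerchinovitz. Algorithmic chaining and the role of partial feedback in online nonparametric learning. In *COLT*, 2017.

[9] Z. Chase, S. Ito, and I. Mehalel. A tight lower bound for non-stochastic multi-armed bandits with expert advice. arXiv:2511.00257.

[10] V. Guruswami, J. D. Hartline, A. R. Karlin, D. Kempe, C. Kenyon, and F. McSherry. On profit-maximizing envy-free pricing. In *SODA*, 2005.

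[11] R. Kleinberg and T. Leighton. The value of knowing a demand curve: Bounds on regret for online posted-price auctions. In *FOCS*, 2003.

[12] P. Koutris, P. Upadhyaya, M. Balazinska, B. Howe, and D. Suciu. Query-based data pricing. *Journal of the ACM*, 62(5), 2015.

[13] A. Krishnamurthy, J. Langford, A. Slivkins, and C. Zhang. Contextual bandits with continuous actions: Smoothing, zooming, and adapting. In *COLT*, 2019.

[14] M. Martin, P. Mertikopoulos, T. Rahier, and H. Zenati. Nested bandits. arXiv:2206.09348.

[15] P. Raghavan and C. D. Thompson. Randomized rounding: A technique for provably good algorithms and algorithmic proofs. *Combinatorica*, 7(4), 1987.

[16] J. Xu and Y.-X. Wang. Towards agnostic feature-based dynamic pricing: Linear policies vs linear valuation with unknown noise. arXiv:2201.11341.

[17] Z. Zheng, Y. Peng, F. Wu, S. Tang, and G. Chen. ARETE: On designing joint online pricing and reward sharing mechanisms for mobile data markets. *IEEE Transactions on Mobile Computing*, DOI 10.1109/TMC.2019.2900243.
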